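# Compositional Stability Analysis with Disk Bounds: Bounded Conservatism and a Sharp SISO-to-MIMO Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems assembled from $N$ square MIMO LTI subsystems by series, parallel, and feedback interconnections. At a given frequency, the subsystems vary independently in norm balls centered at scalar multiples of the identity. For three or more channels, we prove that propagating one disk per interconnection, in coordinates fixed by the nominal model, certifies the exact robustness margin up to an absolute constant factor, whatever the size and depth of the system. We also prove that a SISO test is valid for the MIMO system once the radii are multiplied by $\min\{\sqrt{1+5L},\,C\sqrt{\log_2 2N}\}$. Here $L$ is the nesting depth of the series interconnections and $C$ is an absolute constant. This yields inclusions for the spectrum and numerical range without sectoriality assumptions. Both square roots are optimal up to constant factors, already for $2\times2$ subsystems. In particular, on this class of systems the worst-case gap between the complex structured singular value and its scaled upper bound has exact order $\sqrt{\log N}$.

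## I. Introduction

Small-gain and small-phase conditions [2] certify a MIMO feedback loop from a few numbers attached to its two subsystems. Ponomarev [1] recently carried this idea over to *decomposable* systems, i.e., hierarchies of series, parallel, and feedback interconnections, by propagating bounds on six functions of a matrix.

### A. How Much Does Composition Lose?

With SISO subsystems, nothing needs to be lost. If each frequency response ranges over a planar set, the exact value set of the composite system is found by multiplying, adding, and inverting these sets [3].

For matrices this arithmetic is only approximately true. The phases of two sectorial matrices bound the eigenvalue phases of their product, but the analogous statement for three factors is false. The remedy in [1] is a correction at every series interconnection, which is small when the factors are nearly scalar. These corrections require sectoriality, they accumulate along the hierarchy, and no bound on the resulting conservatism is given. Two questions arise.

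1. Can a fixed number of parameters be propagated through an arbitrary hierarchy with a bounded total loss?
2. By how much must the bounds on the subsystems be enlarged, once and at the bottom level, for SISO arithmetic to become valid for matrices?

### B. Earlier Work

Single loops with many subsystems are covered by the segmental phase [4] and by the $\theta$-symmetric scaled relative graph [5]. The latter paper gives exact robustness conditions for such loops and a layer-by-layer test for cactus networks. For two subsystems, the graphical tests are unified by the Davis–Wielandt shell [6]. For scalars, computing with disks is known as circular arithmetic [7] and has been applied to robustness analysis [8]. We know of no bound in this literature on the loss accumulated over a general MIMO hierarchy.

The second question also concerns the structured singular value $\mu$. Its scaled upper bound $\bar\mu$ is exact for up to three full blocks [9], and it becomes exact when the blocks are enlarged [10]. Treil [11] showed that $\bar\mu/\mu$ is unbounded over all matrices. We determine the growth of this ratio on decomposable systems.

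### C. Proposed Approach

We answer both questions for independent subsystems with *disk bounds* $\|\mathbf A_k-a_kI\|\le\rho_k$, where $a_k\in\mathbb C$. Such a bound limits the gain and, if $\rho_k<|a_k|$, also the phase and the Crawford number.

The method is to shift each loop in a way dictated by the nominal model and then replace the value set of each interconnection by its smallest enclosing disk. Theorem 1 states that this loses at most an absolute constant factor in the margin for three or more channels. Theorem 2 answers the second question with the factor given in the abstract, and Theorem 3 shows that its order cannot be improved.

The reason why the losses do not pile up is geometric. A robustly nonsingular system provides a planar domain at every node, and every interconnection is a holomorphic map between these domains. Such a map is nonexpansive by the Schwarz lemma. We show that the error of rounding its image to a disk is paid for by its contraction, up to a third-order remainder. The remainder is absent when the domains are round.

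### D. Some Comments

The margins refer to the whole family allowed by the disk bounds. A particular tuple of matrices may be far more robust than its disks suggest. A subsystem that occurs several times is treated as several independent ones.

Unlike the procedure of [1], ours begins with a pass over the nominal SISO model of the entire system. All later decisions are local. The exact margin could also be found by optimizing all scalings jointly; the point of Theorem 1 is that local decisions are enough up to a constant.

The factor $\sqrt{1+5L}$ is explicit. The constant $C$ is not optimized, and our proof gives a large value.

### E. Structure of the Paper

Sections II and III fix the notation and the problem. Section IV introduces the loop shifting and recalls some function theory. The results are stated in Section V, discussed in Section VI, and illustrated in Section VII. The longer proofs are in the appendices.

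## II. Notation

### A. Standard Notation

- $I$ – identity matrix; $j$ – imaginary unit;
- $\|\cdot\|$ – 2-norm; $(\cdot)^*$ – conjugate transpose;
- $\sigma(\cdot)$ – spectrum; $\mathcal W(\cdot)$ – numerical range;
- $\mathcal{RH}_\infty^{n\times n}$ – real rational, proper, stable transfer matrices;
- $x\lesssim y$ – $x$ is at most an absolute constant times $y$.

### B. Disk-Related Notation

The open unit disk is $\mathbb D$. Unless called open, a *disk* is a set $D(a,\rho)=\{z:|z-a|\le\rho\}$ with $\rho\ge0$.

A point $z$ of the Riemann sphere $\hat{\mathbb C}$ is identified with the line $\{(u,y):y=zu\}$ in $\mathbb C^2$, and $\infty$ with the line $u=0$. A *form* is an expression
$$Q(\mathbf u,\mathbf y)=\alpha\|\mathbf y\|^2+\gamma\|\mathbf u\|^2-2\operatorname{Re}(\bar\beta\,\mathbf u^*\mathbf y),\qquad \alpha,\gamma\in\mathbb R,\ \beta\in\mathbb C, \tag{1}$$
which makes sense for vectors of any dimension.

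If $S\ni0$ is a bounded simply connected domain with Riemann map $h:\mathbb D\to S$, $h(0)=0$, we write
$$S(r)=h\big(D(0,r)\big)\quad(0\le r<1),\qquad S(1)=S.$$

## III. Problem Statement

A decomposable system [1] is described by a tree with root $o$. Its leaves $k=1,\dots,N$ are the subsystems, and its other nodes are called *junctions*. Each node $v$ carries a *pair* $(\mathbf u_v,\mathbf y_v)$ of input and output vectors in $\mathbb C^n$.

At a fixed frequency, leaf $k$ imposes $\mathbf y_k=\mathbf A_k\mathbf u_k$. A junction $v$ with children $1,\dots,m$ imposes one of
$$
\begin{aligned}
&\text{series } (m\ge2): && \mathbf u_1=\mathbf u_v,\quad \mathbf u_{i+1}=\mathbf y_i,\quad \mathbf y_v=\mathbf y_m;\\
&\text{parallel } (m=2): && \mathbf u_1=\mathbf u_2=\mathbf u_v,\quad \mathbf y_v=\mathbf y_1+\mathbf y_2;\\
&\text{feedback } (m=2): && \mathbf u_1=\mathbf u_v-\mathbf y_2,\quad \mathbf u_2=\mathbf y_1=\mathbf y_v.
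\end{aligned}\tag{2}
$$
In each case, the pair of $v$ is a linear function of the pairs of its children.

**Definition 1 (Nonsingular tuple).** The tuple $\mathbf A=(\mathbf A_1,\dots,\mathbf A_N)$ is nonsingular if $\mathbf u_o=0$ forces all signals to vanish.

Given $\mathbf u_o$, there are as many equations as unknowns. A nonsingular tuple therefore defines a transfer matrix $F(\mathbf A)$ by $\mathbf y_o=F(\mathbf A)\mathbf u_o$. Inner loops are not required to be nonsingular on their own.

Fix centers $a_k\in\mathbb C$ and radii $\rho_k\ge0$. *We assume throughout that the nominal scalar tuple $(a_1,\dots,a_N)$ is nonsingular.*

**Definition 2 (Margin).** The family of level $t\ge0$ is
$$\mathcal A_n(t)=\{\mathbf A:\ \mathbf A_k\in\mathbb C^{n\times n},\ \|\mathbf A_k-a_kI\|\le t\rho_k\text{ for all }k\}.$$
The margin $t_n\in(0,\infty]$ is the least $t$ for which $\mathcal A_n(t)$ contains a singular tuple.

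Padding a tuple with the nominal values shows that $t_1\ge t_2\ge\cdots$.

**Definition 3 (Series depth and order).** The series depth $L$ is the largest number of series junctions on a path from the root to a leaf. A series junction counts once, however many factors it has.

Now split the series junctions into binary ones in any way. Give each leaf order 1. Give a junction the larger of its children's orders if they differ, and their common order plus 1 otherwise. The order $\nu$ of the system is that of the root.

This is the Strahler number of the tree. By induction, $\nu\le\log_2 2N$.

**Problem 1.** Compare $t_n$ with the SISO margin $t_1$, and estimate it by composing a fixed number of parameters per junction.

## IV. Preliminaries

### A. Loads and Loop Shifting

Let $n=1$. For a node $v$, call the equations of its subtree *inner*. Call the remaining equations, including $u_o=0$, *outer*. The two groups share only the pair of $v$.

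**Lemma 1.** For a nonsingular scalar tuple, taking the pair of $v$ maps the inner and the outer solution spaces bijectively onto two distinct lines.

*Proof.* Each group has one more unknown than equations, so both spaces are nonzero. A solution with zero pair extends by zero to the whole system, so both maps are injective. Solutions with equal pairs can be glued, so the two images meet only at zero. ∎

For the nominal tuple, denote the inner line by $a_v$ and the outer line by $b_v$. We call $b_v$ the *load* of $v$. It is the value of the subtree that would make the otherwise nominal system singular.

For nonzero vectors $\pi_i=(u_i,y_i)$, define $J(\pi_1,\dots,\pi_m)$ in the three cases of (2) as
$$\Big(\prod_i u_i,\ \prod_i y_i\Big),\qquad (u_1u_2,\ y_1u_2+u_1y_2),\qquad (u_1u_2+y_1y_2,\ y_1u_2).$$
A junction has a nonzero scalar solution with its own pair in $\mathbb C\pi_0$ and its children's pairs in $\mathbb C\pi_i$ if and only if
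$$\det[\pi_0,\ J(\pi_1,\dots,\pi_m)]=0. \tag{3}$$
Indeed, up to sign this is the determinant of the $m+1$ equations (2) in the $m+1$ multipliers.

Thus the $a_v$ are computed from the leaves upward, and the loads from $b_o=\infty$ downward. The load $b_i$ of child $i$ is the unique solution of (3) with $b_v$ at the parent and nominal values at the other children.

The *shifted coordinate* $x_v$ is a Möbius coordinate with $a_v\mapsto0$ and $b_v\mapsto\infty$. It is unique up to a factor, which will not matter. At the root we take $x_o=z-a_o$.

In shifted coordinates, (3) reads $x_v\mathcal D_v=\mathcal N_v$, or $\mathcal D_v=0$ if $x_v=\infty$. Here $\mathcal N_v$ and $\mathcal D_v$ are affine in each of $x_1,\dots,x_m$. By the definition of nominal values and loads, $\mathcal N_v(0)=0$, $\mathcal D_v(0)\ne0$, and $\mathcal D_v$ has no linear terms.

The *junction map* $f_v=\mathcal N_v/\mathcal D_v$ is called *regular* on a set if $\mathcal D_v$ has no zero there. For a binary junction it has the form
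$$f(x_1,x_2)=\frac{g_1x_1+g_2x_2+qx_1x_2}{1-px_1x_2}. \tag{4}$$

### B. Facts From Function Theory

Let $h(\zeta)=\zeta+\cdots$ be univalent on $\mathbb D$. We use the following classical results; see, e.g., [12].

- **(F1)** (Koebe) $h(\mathbb D)\supseteq\frac14\mathbb D$. Also, $|h(\zeta)|\le2|\zeta|$ for $|\zeta|\le\frac14$, and $|h'(\zeta)|\le12$ for $|\zeta|\le\frac12$. By the first statement, $h^{-1}$ maps $D(0,\frac18)$ into $D(0,\frac12)$ and is 8-Lipschitz there.
- **(F2)** (Area theorem) The function $1/h(1/\zeta)=\zeta+\sum_{k\ge0}\beta_k\zeta^{-k}$ on $|\zeta|>1$ satisfies $\sum k|\beta_k|^2\le1$. Its omitted values lie in $D(\beta_0,2)$.
- **(F3)** (Carathéodory, Schwarz–Pick) If $\phi$ is holomorphic on $\mathbb D^m$ and $|\phi|\le1$, each nonconstant Taylor coefficient has modulus at most $2(1-|\phi(0)|)$. If $m=1$ and $|\phi(0)|\le\gamma\le1$, then $|\phi(r)|\le(\gamma+r)/(1+\gamma r)$ for $0\le r<1$.

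## V. Main Results

### A. Disk Composition

Split the series junctions into binary ones and compute the shifted coordinates. *Disk composition at level $t$* proceeds from the leaves upward.

1. *At leaf $k$*, fail if $b_k\in D(a_k,t\rho_k)$. Otherwise, let $B_k$ be this disk written in the shifted coordinate.
2. *At junction $v$*, fail if $f_v$ is not regular on $B_1\times B_2$. Otherwise, let $B_v$ be the smallest disk containing $f_v(B_1\times B_2)$.

If no step fails, the *result* is the disk $a_o+B_o$. Each step is a planar problem of fixed size and passes on three real numbers.

**Theorem 1 (Bounded conservatism).** There is an absolute constant $C\ge1$ such that the following holds for every decomposable system.

(a) If disk composition succeeds at level $t$ with result $D(c,R)$, then for every $n$ we have $t<t_n$ and $\|F(\mathbf A)-cI\|\le R$ on $\mathcal A_n(t)$.

(b) If $Ct<t_3$, disk composition succeeds at level $t$. Its result lies in every disk $D(c',R')$ such that $\|F(\mathbf A)-c'I\|\le R'$ on $\mathcal A_3(Ct)$.

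*Proof.* See Appendix D. ∎

### B. From SISO to MIMO

With the same constant $C$, put
$$K=\min\big\{\sqrt{1+5L},\ C\sqrt\nu\big\}\le C\sqrt{\log_2 2N}. \tag{5}$$

**Theorem 2 (SISO-to-MIMO principle).** For every decomposable system and every $n$,
$$t_n\le t_1\le Kt_n .$$
Furthermore, suppose that $Kt<t_1$, and let $V=F(\mathcal A_1(Kt))\subset\mathbb C$ be the scalar value set. Then every $\mathbf B=F(\mathbf A)$ with $\mathbf A\in\mathcal A_n(t)$ satisfies
$$\|\mathbf B\|\le\max_{z\in V}|z|,\qquad \mathcal W(\mathbf B)\subseteq\operatorname{conv}V,\qquad \sigma(\mathbf B)\subseteq V, \tag{6}$$
$$\|(\mathbf B-\lambda I)^{-1}\|\le\frac1{\operatorname{dist}(\lambda,V)}\qquad(\lambda\notin V). \tag{7}$$

*Proof.* See Appendix D. ∎

**Remark 1 (Gain and phase).** Inclusion (6) bounds the numerical radius, Crawford number, and phase sector of $\mathbf B$. If $0\notin V$, the proof also gives $\mathcal W(\mathbf B^{-1})\subseteq\operatorname{conv}(1/V)$. So one scalar value set bounds all six functions of [1], and no intermediate matrix has to be sectorial. Numerical ranges suffice as input, since $\mathcal W(\mathbf A_k)\subseteq D(a_k,\rho_k/2)$ implies $\|\mathbf A_k-a_kI\|\le\rho_k$.

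### C. Sharpness

**Theorem 3.** For every $X\ge1$ there is a decomposable system with a single feedback junction such that
$$L\lesssim X^2,\qquad \log N\lesssim X^2,\qquad t_2<\infty,\qquad t_1\ge Xt_2 .$$

*Proof.* See Appendix E. ∎

Hence the orders $\sqrt L$, $\sqrt\nu$, and $\sqrt{\log N}$ in (5) are all optimal. The construction is described in Section VII-B.

### D. Internal Stability

**Corollary 1.** Let $\mathbf A_k\in\mathcal{RH}_\infty^{n\times n}$. Suppose that at each $\omega\in[0,\infty]$ centers and radii are given with $\|\mathbf A_k(j\omega)-a_kI\|\le\rho_k$. The system is internally stable in either of the following cases.

(a) The centers are the frequency responses of functions in $\mathcal{RH}_\infty$ that form an internally stable SISO system. At each $\omega$, either $t_1>K$ or disk composition succeeds at level 1.

(b) At each $\omega$ and for each $\tau\in[0,1]$, all scalar tuples in $\prod_kD(\tau a_k,\tau K\rho_k)$ are nonsingular.

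*Proof.* Consider the subsystems $(1-\tau)a_kI+\tau\mathbf A_k$ in case (a) and $\tau\mathbf A_k$ in case (b). Let $\chi_\tau(s)$ be the determinant of their equations with $\mathbf u_o=0$. Internal stability is equivalent to the absence of zeros in the closed right half-plane, including infinity [13, Ch. 5]. This holds for $\chi_0$. By Theorems 1 and 2, no $\chi_\tau$ vanishes on the extended imaginary axis. The argument principle gives the claim for $\chi_1$. ∎

**Remark 2 (Destabilizing dynamics).** A singular tuple stays singular if each deviation $\mathbf A_k-a_kI$ is composed with the projection onto its input signal. The deviations can therefore be taken of rank at most one. At $\omega_0\in(0,\infty)$, such a matrix is the value of an $\mathcal{RH}_\infty$ matrix of the same norm [13, proof of Theorem 9.1].

Suppose that in case (a) we have $\rho_k=|w_k(j\omega)|$ with $w_k\in\mathcal{RH}_\infty$, and that disk composition at level 1 fails at such an $\omega_0$. Then some $3\times3$ deviations $w_k\boldsymbol\Delta_k$ with $\boldsymbol\Delta_k\in\mathcal{RH}_\infty^{3\times3}$ and $\|\boldsymbol\Delta_k\|_\infty\le C$ destroy internal stability.

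## VI. Discussion

### A. Why Disks?

Theorem 2 becomes false if the numerical ranges are dilated without first being rounded to disks. The $2\times2$ matrix $-I$ is a product of five positive definite matrices [14]. Replace each by $m$ copies of its $m$th root and close the loop with unity feedback. The loop is singular. However, all numerical ranges are real intervals within $O(1/m)$ of 1. For large $m$, their $K$-fold dilations contain only positive numbers, and these never make the scalar loop singular.

### B. Why Loads?

The product of many copies of $D(1,\epsilon)$, $0<\epsilon<1$, contains a circle around the origin but not the origin itself. A disk on the sphere that covers this set can leave out points on only one side of the circle. A low-gain loop needs the outer side, whereas a high-gain loop, of the kind considered in [1], needs the inner one. The load tells the algorithm which side to keep.

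### C. Structured Singular Value

Let $n=1$, $u_o=0$, and $y_k=a_ku_k+e_k$. Let $M$ be the matrix of the map $(e_k)\mapsto(\rho_ku_k)$. For nonrepeated complex scalar blocks, $\mu(M)=1/t_1$.

Put $\bar\mu(M)=\inf\|DMD^{-1}\|$ over positive diagonal $D$. The scaled small-gain theorem gives $\bar\mu(M)\ge1/t_n$ for all $n$, and inequality (13) of Appendix C gives $\bar\mu(M)\le1/t_3$. Therefore $t_n=1/\bar\mu(M)$ for $n\ge3$, and
$$\bar\mu(M)\le K\mu(M).$$
By Theorem 3, the supremum of $\bar\mu/\mu$ over decomposable systems with at most $N$ subsystems has exact order $\sqrt{\log N}$. The unbounded gap found in [11] thus occurs already for a series-parallel system closed by one loop. We claim no upper bound for indecomposable systems.

## VII. Examples

### A. Deep Systems With a Constant Factor

Take any number of cascades of any lengths and combine them by arbitrary parallel and feedback interconnections. Then $L\le1$, so $K\le\sqrt6$.

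Next, consider the nested loops
$$\mathbf B_k=\mathbf H_k+\mathbf G_k(I+\mathbf B_{k-1}\mathbf C_k)^{-1}\mathbf B_{k-1},$$
where $\mathbf B_0,\mathbf C_k,\mathbf G_k,\mathbf H_k$ are subsystems. The series depth grows with $k$, but every junction has a leaf among its children. Hence $\nu=2$ and $K\le C\sqrt2$ at any depth.

### B. A Quadratic Hierarchy

Let $\lambda=e^{\pi j(\sqrt5-1)}$ and $a=\lambda/2$. Let $\mathbf T_0$ be a subsystem with center $a$ and radius 1, and define
$$\mathbf T_{\ell+1}=\mathbf T_\ell'\mathbf T_\ell+(a-a^2)I,\qquad \mathbf U_\ell=\mathbf T_\ell-aI,$$
where a prime denotes an independent copy. Constants are leaves of radius zero. Then
$$\mathbf U_{\ell+1}=a(\mathbf U_\ell+\mathbf U_\ell')+\mathbf U_\ell'\mathbf U_\ell. \tag{8}$$

**Proposition 1.** There is an absolute constant $\delta\in(0,1)$ with the following properties.

(a) If $n=1$ and $t\le\delta/2$, then $|U_\ell|\le2t$ on $\mathcal A_1(t)$ for all $\ell$.

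(b) For each $r\in(0,\delta]$ there is $\ell\le r^{-2}$ such that, for any unit vector $\mathbf e\in\mathbb C^2$, some tuple in $\mathcal A_2(r)$ gives $\|\mathbf U_\ell\mathbf e\|>\delta$.

*Proof.* See Appendix E. ∎

Which levels $t$ keep $\mathbf U_0,\dots,\mathbf U_\ell$ within $\delta$ of zero? For scalars, a constant level is admissible. For matrices, Theorem 2 admits $t=\delta/(2\sqrt{1+5\ell})$, and part (b) shows that the order $\ell^{-1/2}$ is exact. Disk composition attains this order by Theorem 1(b).

In contrast, norm inequalities applied to (8) give the bounds $\gamma_0=t$ and $\gamma_{\ell+1}=\gamma_\ell+\gamma_\ell^2$. These exceed 1 within $2/t$ steps, so they certify only $t=O(\ell^{-1})$.

## VIII. Conclusions

For decomposable systems with independent disk bounds and at least three channels, one disk per junction gives the robustness margin up to an absolute constant. SISO analysis gives the margin, for any number of channels, up to a factor whose worst-case order is exactly $\sqrt{\log N}$.

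Two questions are left open. One is the best constant in Theorem 1. The other is whether a few more parameters per junction can remove the need for the loads.

## Appendix A: A Rounding Lemma

**Lemma 2.** There is an absolute constant $C_0>1$ with the following property. Let $S_1,S_2,S$ be bounded simply connected domains containing 0. Let $f$ of the form (4) be regular on $S_1\times S_2$ and map it into $S$. Let $0<r\le1/C_0$, and let $B_i\subseteq S_i(r)$ be disks. Suppose that

(i) $S_1,S_2,S$ are open disks, or

(ii) $B_i\subseteq S_i(r-C_0r^3)$ for at least one $i$.

Then the smallest disk $B$ containing $E=f(B_1\times B_2)$ lies in $S(r)$.

*Proof.* Throughout, $r$ is below a sufficiently small absolute constant.

Multiplying the three coordinates by nonzero constants, or exchanging the arguments, does not affect the statement. So we may assume that the Riemann maps $h_1,h_2,h$ have derivative 1 at 0, and that $g_1\ge g_2\ge0$. The function
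$$G(\zeta_1,\zeta_2)=h^{-1}\big(f(h_1(\zeta_1),h_2(\zeta_2))\big)=\sum G_{kl}\zeta_1^k\zeta_2^l$$
maps $\mathbb D^2$ into $\mathbb D$ and has linear part $g_1\zeta_1+g_2\zeta_2$. By the Schwarz lemma, $g=g_1+g_2\le1$ and $E\subseteq S(r)$. By (F1), $B_1,B_2,E\subseteq D(0,2r)$. Put
$$\eta=1-g,\qquad \epsilon=1-g_1=\eta+g_2 .$$

*Step 1: Coefficient bounds.* The function $G(\zeta,\tau\zeta)/\zeta$ is bounded by 1 on $\mathbb D^2$ and equals $g_1$ at the origin. By (F3),
$$|G_{kl}|\le2\epsilon\qquad\text{for }(k,l)\ne(1,0). \tag{9}$$
Let $|x|\le\frac18$ and $\zeta=h_1^{-1}(x)$, so that $|G(\zeta,0)|\le|\zeta|\le\frac12$. Differentiating $f$ in its second argument at $(x,0)$ gives
$$|g_2+qx+pg_1x^2|=|h'(G(\zeta,0))|\,\Big|\sum_kG_{k1}\zeta^k\Big|\le48\epsilon .$$
By Cauchy's estimates, $|q|\lesssim\epsilon$ and $|p|g_1\lesssim\epsilon$. Regularity on $(\frac14\mathbb D)^2$ gives $|p|\le16$. Hence $|p|=|p|g_1+|p|\epsilon\lesssim\epsilon$.

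*Step 2: $E$ is nearly a disk.* If $g_2\le\eta$, put $f^\circ=g_1x_1+g_2x_2$. Then $f^\circ(B_1\times B_2)$ is a disk, and $|f-f^\circ|\lesssim\epsilon r^2\le2\eta r^2$ on $B_1\times B_2$.

If $g_2>\eta$, then $g_1>\frac13$ and $g_2>\epsilon/2$, so $g_1g_2>\epsilon/6$. Put
$$\beta=\frac{q}{2g_1g_2},\qquad p^\circ=\frac{q^2}{4g_1g_2}.$$
Then $|\beta|\lesssim1$ and $|p^\circ|\lesssim\epsilon$. Let $f^\circ$ be (4) with $p^\circ$ in place of $p$. It satisfies
$$\frac{f^\circ}{1+\beta f^\circ}=\frac{g_1x_1}{1+\beta g_1x_1}+\frac{g_2x_2}{1+\beta g_2x_2}.$$
Since $r$ is small, these Möbius maps send the disks involved to disks. So $f^\circ(B_1\times B_2)$ is again a disk. On $B_1\times B_2$,
$$|f-f^\circ|\lesssim|p-p^\circ|r^3\lesssim g_2r^3 .$$

*Step 3: In case (i), if $g_2>\eta$, then $|p-p^\circ|\lesssim\eta$.* Here $h_i(\zeta)=\zeta/(1-\alpha_i\zeta)$ and $h^{-1}(x)=x/(1+\alpha x)$. The first three Taylor coefficients of $f(h_1(\zeta),h_2(\zeta))$ are
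$$c_1=g,\quad c_2=g_1\alpha_1+g_2\alpha_2+q,\quad c_3=g_1\alpha_1^2+g_2\alpha_2^2+q(\alpha_1+\alpha_2)+pg .$$
With $Y=2g_1g_2(\alpha_1-\alpha_2)+q(g_2-g_1)$, expansion gives
$$c_1c_3-c_2^2=g^2(p-p^\circ)+\frac{Y^2}{4g_1g_2}. \tag{10}$$
The expression $c_1c_3-c_2^2$ is unchanged when the function is followed by $x/(1+\alpha x)$. It may therefore be computed from $G(\zeta,\zeta)$. Applying (F3) to $G(\zeta,\zeta)/\zeta$ gives $|c_1c_3-c_2^2|\lesssim\eta$.

To bound $Y$, let $\Gamma(\tau)=G_{20}+G_{11}\tau+G_{02}\tau^2$. We have
$$G_{20}=g_1\alpha_1-\alpha g_1^2,\qquad G_{11}=q-2\alpha g_1g_2,\qquad G_{02}=g_2\alpha_2-\alpha g_2^2,$$
and so $Y=2g_2\Gamma(1)-g\Gamma'(1)$. Applying (F3) to $G(\zeta,e^{j\theta}\zeta)/\zeta$ gives
$$|\Gamma(e^{j\theta})|\le2\big(1-|g_1+g_2e^{j\theta}|^2\big)\le4\eta+2\epsilon\theta^2 .$$
By (9), the second derivative of $\Gamma(e^{j\theta})$ in $\theta$ has modulus at most $10\epsilon$. Taylor's formula then yields $\theta|\Gamma'(1)|\le8\eta+7\epsilon\theta^2$ for all $\theta>0$. Hence $|\Gamma'(1)|^2\lesssim\eta\epsilon$.

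Since $|\Gamma(1)|\le4\eta$ and $\eta\le\epsilon$, we obtain $|Y|^2\lesssim\eta\epsilon$. Now (10), together with $g_1g_2>\epsilon/6$ and $g>\frac13$, proves the claim.

*Step 4: Rounding error.* By Steps 2 and 3, $E$ is within Hausdorff distance $d$ of some disk $D(c,R)$, where
$$d\lesssim\eta r^2\ \text{ in case (i)},\qquad d\lesssim\eta r^2+g_2r^3\ \text{ in case (ii)}. \tag{11}$$
Write $B=D(c_B,R_B)$. Minimality gives $R_B\le R+d$. The inclusion $D(c,R)\subseteq D(c_B,R_B+d)$ then gives $|c-c_B|\le2d$. So $B\subseteq D(c,R+3d)$, and every point of $B$ is within $4d$ of $E$. In particular $B\subseteq D(0,\frac18)$, and by (F1)
$$\max_B|h^{-1}|\le\max_E|h^{-1}|+32d .$$

*Step 5: Contraction.* Put $r'=r$ in case (i) and $r'=r-C_0r^3$ in case (ii). Take $\zeta_i\in h_i^{-1}(B_i)$. The function $\phi(w)=G(w\zeta_1/r,w\zeta_2/r)/w$ is bounded by 1 on $\mathbb D$. Since $g_1\ge g_2$, we have $|\phi(0)|\le\gamma:=g_1+g_2r'/r$. By (F3) and $r\le\frac13$,
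$$|G(\zeta_1,\zeta_2)|\le r\,\frac{\gamma+r}{1+\gamma r}\le r-\frac r2(1-\gamma).$$
Therefore
$$\max_B|h^{-1}|\le r-\tfrac12\eta r-\tfrac12g_2(r-r')+32d .$$
By (11), the right-hand side is at most $r$ if $C_0$ is a sufficiently large absolute constant. ∎

## Appendix B: Scalar Disks Bound Vector Signals

The next lemma combines two known arguments: the three-block exactness of [9], and the spherical triangle inequality behind the cyclic results of [4], [5].

**Lemma 3.** Attach a form to each of the $m+1$ pairs of a junction. If (2) has a nonzero vector solution on which all these forms are nonpositive, then it has a nonzero scalar solution with the same property.

*Proof.* First let $m=2$. The coordinates of a vector solution are scalar solutions; arrange them as the columns of a matrix $W$. The three forms take the values $\operatorname{tr}(W^*H_iW)$, $i=0,1,2$, with Hermitian $H_i$.

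Replace $W$ by a matrix with independent columns and the same $WW^*$. This preserves the column space and the three traces. After a further unitary change of columns, the diagonal entries of $W^*(H_1+jH_2)W$ are all equal [15, Theorem 1.3.4]. Every column then satisfies the inequalities for $H_1$ and $H_2$, and at least one satisfies that for $H_0$.

Now consider a series junction with any $m$. Its signals form a cycle $\mathbf w_0=\mathbf u_v$, $\mathbf w_i=\mathbf y_i$, $\mathbf w_{m+1}=\mathbf w_0$. Each form is of type (1) in some $(\mathbf w_{i-1},\mathbf w_i)$, with $\beta_i=|\beta_i|e^{j\psi_i}$.

Write $\mathbf w_i=\|\mathbf w_i\|\mathbf e_i$ with unit vectors $\mathbf e_i$ and $\mathbf e_{m+1}=\mathbf e_0$. Let $\theta_i=\arccos\operatorname{Re}(e^{-j\psi_i}\mathbf e_{i-1}^*\mathbf e_i)$. The triangle inequality on the unit sphere gives
$$\operatorname{dist}\Big(\sum_i\psi_i,\ 2\pi\mathbb Z\Big)\le\sum_i\theta_i .$$
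So there are $|\vartheta_i|\le\theta_i$ with $\sum_i(\psi_i+\vartheta_i)\in2\pi\mathbb Z$. The scalars $\|\mathbf w_i\|\exp\big(j\sum_{l\le i}(\psi_l+\vartheta_l)\big)$ close the cycle and increase none of the forms. ∎

A *certificate at level $t$* is a family of disks $B_v$ in the shifted coordinates with two properties. Each leaf disk $B_k$ is the image of $D(a_k,t\rho_k)$. Each $f_v$ is regular on $\prod_iB_i$ and maps it into $B_v$.

**Lemma 4.** If a certificate at level $t$ exists and $a_o+B_o=D(c,R)$, then for every $n$ we have $t<t_n$ and $\|F(\mathbf A)-cI\|\le R$ on $\mathcal A_n(t)$.

*Proof.* Choose forms $Q_v$ such that a nonzero scalar pair has $Q_v\le0$ exactly when its line lies in $B_v$. At the leaves take $\|\mathbf y-a_k\mathbf u\|^2-t^2\rho_k^2\|\mathbf u\|^2$. At the root take $\|\mathbf y-c\mathbf u\|^2-R^2\|\mathbf u\|^2$.

Fix $\mathbf A\in\mathcal A_n(t)$. We claim that every nonzero inner solution at $v$ has a nonzero pair at $v$, on which $Q_v\le0$. This is clear at the leaves.

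Suppose that the claim holds for the children of $v$ and fails at $v$. The offending solution is nonzero at the junction. For small $\tau>0$, the form $\tau(\|\mathbf u\|^2+\|\mathbf y\|^2)-Q_v$ is nonpositive on its pair at $v$. Apply Lemma 3 to this form and the children's forms. We get a nonzero scalar solution whose pairs lie on lines $x_i\in B_i$ and $x_v\in\hat{\mathbb C}\setminus B_v$; a zero pair lies on any line. By (3), either $\mathcal D_v(x_1,\dots,x_m)=0$ or $f_v(x_1,\dots,x_m)=x_v$. Both contradict the definition of a certificate.

At the root, the claim says that every nonzero solution has a nonzero pair with $\|\mathbf y_o-c\mathbf u_o\|\le R\|\mathbf u_o\|$. This gives both assertions. ∎

## Appendix C: Enclosures

An *enclosure at level $t$* is a family of bounded simply connected domains $S_v\ni0$ in the shifted coordinates with two properties. Each leaf domain $S_k$ is the image of an open disk $|z-a_k|<R_k$ with $R_k>t\rho_k$. Each $f_v$ is regular on $\prod_iS_i$ and maps it into $S_v$.

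For $r\le1$, the leaf disks of level $rt$ lie in $S_k(r)$. By the Schwarz lemma,
$$f_v\Big(\prod_iS_i(r)\Big)\subseteq S_v(r). \tag{12}$$

**Lemma 5.** Let $t<t_1$. For all $R_k>t\rho_k$ sufficiently close to $t\rho_k$, there is an enclosure with these radii. It can be chosen so that $a_o+S_o$ lies in every disk containing $F\big(\prod_kD(a_k,R_k)\big)$.

*Proof.* By compactness, all tuples in $\prod_kD(a_k,R_k)$ are nonsingular. For any such tuple, consider the inner lines of Lemma 1. Setting the leaves outside the subtree of $v$ to their nominal values shows that the inner line at $v$ differs from $b_v$.

Likewise, $\mathcal D_v\ne0$ at the inner lines of the children. Otherwise (3) would give a nonzero junction solution that extends to the whole system with $u_o=0$. So by (3), the inner line at $v$ is the image of the children's inner lines under $f_v$.

Let $V_v$ be the set of inner lines at $v$ over the open polydisk, in the shifted coordinate. It is bounded and contains 0. Different children have disjoint sets of leaves, so $f_v$ is regular on $\prod_iV_i$ and maps it onto $V_v$. Since $f_v$ is nonconstant, $V_v$ is open and connected by induction.

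Let $Z_v$ be the component of $\hat{\mathbb C}\setminus V_v$ containing $\infty$, and put $S_v=\hat{\mathbb C}\setminus Z_v$. This is a simply connected domain that contains $V_v$ and lies in every disk containing $V_v$.

We now replace the $V_i$ by the $S_i$ one at a time. Suppose that $f_v$ is regular, with values in $S_v$, when $x_i\in V_i$ and each other variable $x_l$ ranges over $V_l$ or $S_l$. As a function of $x_i$, $\mathcal D_v$ is affine and nonzero at 0. Let $\xi\in\hat{\mathbb C}$ be its zero, with $\xi=\infty$ if it is constant.

The point $\xi$ depends continuously on the other variables, avoids $V_i$, and equals $\infty$ when they vanish. Hence $\xi\in Z_i$, and $f_v$ is regular for $x_i\in S_i$.

With the other variables fixed, $f_v$ is either a constant in $S_v$ or a Möbius map with pole $\xi$. In the latter case the preimage of $Z_v$ is connected, contains $\xi$, and avoids $V_i$. So it lies in $Z_i$, and $S_i$ is mapped into $S_v$. ∎

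The separation step in the next proof is the usual argument for the exactness of scalings with large blocks; cf. [10].

**Lemma 6.** Let all junctions be binary. Suppose that $t<t_3$ and $\|F(\mathbf A)-cI\|<R$ on $\mathcal A_3(t)$. Then there is an enclosure at level $t$ consisting of open disks, with $a_o+S_o\subseteq D(c,R)$.

*Proof.* By compactness, the hypotheses persist for some radii $R_k>t\rho_k$. Put
$$Q_k=\|\mathbf y_k-a_k\mathbf u_k\|^2-R_k^2\|\mathbf u_k\|^2,\qquad Q_0=R^2\|\mathbf u_o\|^2-\|\mathbf y_o-c\mathbf u_o\|^2 .$$

We first show that no nonzero solution of the junction equations (2), in any dimension, has $Q_0,\dots,Q_N\le0$. Suppose there is one. The signals of a binary junction span at most three dimensions. Embed the span of the root pair isometrically in $\mathbb C^3$, extend the embedding to the signals of its junction, restrict it to each child's pair, and continue down the tree. This produces a nonzero solution in $\mathbb C^3$ with the same values of all the forms.

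The new solution satisfies the leaf equations for
$$\mathbf A_k=a_kI+(\mathbf y_k-a_k\mathbf u_k)\mathbf u_k^*/\|\mathbf u_k\|^2,$$
with $\mathbf A_k=a_kI$ if $\mathbf u_k=0$. Since $\|\mathbf A_k-a_kI\|\le R_k$, the hypotheses give $\mathbf u_o\ne0$ and $Q_0>0$, a contradiction.

Let $\mathcal V$ be the space of scalar solutions of the junction equations, and let $H_k$ represent $Q_k$ on $\mathcal V$. Every $X\succeq0$ on $\mathcal V$ equals $WW^*$ for some vector solution $W$. So the compact convex set $\{(\operatorname{tr}H_kX)_k:X\succeq0,\ \operatorname{tr}X=1\}$ misses the nonpositive orthant. Separation, followed by a small perturbation, gives $d_0,\dots,d_N>0$ with
$$\sum_{k=0}^Nd_kQ_k>0\quad\text{on }\mathcal V\setminus\{0\}. \tag{13}$$

Let $\mathcal V_v$ be the analogous space for the subtree of $v$, and let $P_v=\sum d_kQ_k$ over its leaves. An element of $\mathcal V_v$ whose pair lies on $b_v$ extends by a nominal outer solution. On this extension all the remaining forms, including $Q_0$, are nonpositive. Hence
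$$P_v>0\ \text{ on nonzero elements of }\mathcal V_v\text{ whose pair lies on }b_v. \tag{14}$$

By (2), the pair map $\mathcal V_v\to\mathbb C^2$ is onto. By (14), $P_v$ is positive definite on its kernel. Minimizing $P_v$ with the pair fixed therefore defines a form $\tilde P_v$, which is positive on $b_v$. It is negative on $a_v$, because a nonzero nominal inner solution has $P_v=-\sum d_kR_k^2|u_k|^2<0$. So $S_v=\{\tilde P_v<0\}$ is a bounded open disk containing 0 in the shifted coordinate.

Take $x_i\in S_i$. Let $x_v=f_v(x_1,x_2)$, or $x_v=\infty$ if $\mathcal D_v(x_1,x_2)=0$. By (3), there is a nonzero junction solution on these lines, and some child's pair in it is nonzero. Extending it by the minimizers in the two subtrees gives $P_v<0$. By (14), its pair at $v$ does not lie on $b_v$, and in particular is nonzero. Thus $\mathcal D_v\ne0$ and $x_v\in S_v$.

Finally, by (13), $P_o<0$ implies $Q_0>0$. This gives $a_o+S_o\subseteq D(c,R)$. ∎

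## Appendix D: Proofs of Theorems 1 and 2

Set $C=3C_0$.

*Theorem 1.* Part (a) is Lemma 4. For part (b), a suitable disk $D(c',R')$ exists by compactness. Apply Lemma 6 at level $Ct$ with $c=c'$ and any $R>R'$. The leaf disks of level $t$ lie in $S_k(1/C)$. By induction and Lemma 2(i), no step fails and $B_v\subseteq S_v(1/C)$ at every node. So the result lies in $D(c',R)$ for all $R>R'$. ∎

*Theorem 2.* Let $Kt<t_1$, and take an enclosure at level $Kt$ from Lemma 5. We construct a certificate at level $t$ with $B_o\subseteq S_o$.

*Case $K=C\sqrt\nu$.* Work with the binary tree. For $1\le i\le\nu$ put $r_i=(1+(i-1)/\nu)/K$. Then $r_i\le2/K\le1/C_0$, and for $i\ge2$
$$C_0r_i^3\le\frac{8C_0}{K^3}\le\frac1{\nu K}=r_i-r_{i-1}.$$
The leaf disks lie in $S_k(r_1)$. Both children of a junction of order $i$ have order at most $i$, and one has order at most $i-1$. By Lemma 2(ii), disk composition succeeds with $B_v\subseteq S_v(r_i)$ at each node of order $i$.

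*Case $K=\sqrt{1+5L}$.* Work with the unsplit tree, and put $K_\ell=\sqrt{1+5\ell}$. We claim that for every bounded simply connected $S\ni0$ and every integer $\ell\ge0$, there is a disk $B$ with
$$S(1/K_{\ell+1})\subseteq B\subseteq S(1/K_\ell). \tag{15}$$
Normalize $h'(0)=1$ and let $g(\zeta)=1/h(1/\zeta)$. By (F2) and the Cauchy–Schwarz inequality,
$$|g(\zeta)-\zeta-\beta_0|\le(|\zeta|^2-1)^{-1/2}.$$
So the image of $|\zeta|\ge K_{\ell+1}$ lies in
$$Z=\{w:|w-\beta_0|\ge K_{\ell+1}-(5\ell+5)^{-1/2}\}\cup\{\infty\}.$$

For $\ell=0$, the radius is $\sqrt6-1/\sqrt5>2$. By (F2), $Z$ contains no omitted value of $g$.

For $\ell\ge1$, put $x=\sqrt{5\ell}$ and $y=\sqrt{5\ell+5}$. Since $y/x\le\sqrt2$,
$$(K_\ell+K_{\ell+1})\Big(\frac1x+\frac1y\Big)\le\sqrt{\tfrac65}\,\frac{(x+y)^2}{xy}\le\sqrt{\tfrac65}\Big(2+\frac3{\sqrt2}\Big)<5=K_{\ell+1}^2-K_\ell^2 .$$
Thus $K_\ell+1/x<K_{\ell+1}-1/y$. So $Z$ lies outside the Jordan curve $g(|\zeta|=K_\ell)$, and hence in the image of $|\zeta|>K_\ell$. In both cases $B=1/Z$ satisfies (15).

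Let $\ell(v)$ be the number of series junctions strictly above $v$. We construct $B_v\subseteq S_v(1/K_{\ell(v)})$ by induction. The leaf disks qualify because $\ell(k)\le L$. At a series junction, use (12) and (15).

At a parallel junction, take $B_v=f_v(B_1\times B_2)$, which satisfies the required inclusion by (12). To see that it is a disk, return to the original coordinates. By regularity, $B_1$ and $B_2$ do not both contain $\infty$ there. The sum of a disk and a Möbius image of a disk is either such an image or the whole sphere. Here the sum omits $b_v$, so it is a disk in the shifted coordinate. A feedback junction is handled in the same way, since $1/z_v=1/z_1+z_2$.

*Conclusion.* Lemma 4 gives $t<t_n$, which proves $t_1\le Kt_n$. It also bounds $\|\mathbf B\|$ by the largest modulus on $a_o+B_o\subseteq a_o+S_o$. Letting $R_k\downarrow Kt\rho_k$ in Lemma 5 proves the norm bound in (6).

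Attaching a constant leaf at the root through a parallel or feedback junction does not change $K$. Indeed, $L$ is unchanged, and so is $\nu$ unless $N=1$, in which case $K=1$ anyway.

Applying the norm bound to $F-cI$ for all $c$ shows that $\mathcal W(\mathbf B)$ lies in every disk containing $V$, and hence in $\operatorname{conv}V$.

For $\lambda\notin V$, form the loop with forward path $I$ and feedback path $F-(\lambda+1)I$. At a tuple that is nonsingular for $F$, this loop is nonsingular exactly when $F-\lambda I$ is invertible, and its transfer matrix is $(F-\lambda I)^{-1}$. It is therefore nonsingular on $\mathcal A_1(Kt)$. The part already proved gives $\lambda\notin\sigma(\mathbf B)$ and (7). ∎

## Appendix E: Proofs of Proposition 1 and Theorem 3

Let $P(u)=\lambda u+u^2$. The number $(\sqrt5-1)/2$ is Diophantine. By Siegel's theorem [16], there is a holomorphic function $\psi(u)=u+\cdots$ near 0 with $\psi\circ P=\lambda\psi$. Comparing second-order terms gives $\psi''(0)=2/(\lambda-\lambda^2)$. Since $|\lambda|=1$,
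$$\operatorname{Re}\big(\lambda^2\psi''(0)\big)=\operatorname{Re}\frac{2\lambda}{1-\lambda}=-1. \tag{16}$$

*Proposition 1(a).* Let $\Lambda=|\psi|^2$. Choose $\delta\le\frac1{18}$ so small that $\Lambda\circ P=\Lambda$ on $D(0,\delta)$ and, on $D(0,3\delta)$,
$$\tfrac12|u|^2\le\Lambda(u)\le2|u|^2,\qquad|\nabla\Lambda(u)|\le3|u|,\qquad\nabla^2\Lambda\succeq I .$$
For $u,u'\in D(0,\delta)$, put $m=(u+u')/2$ and $d=(u-u')/2$. Recursion (8) gives $u^+=P(m)-d^2$, and both $P(m)$ and $u^+$ lie in $D(0,3\delta)$. Hence
$$\Lambda(u^+)\le\Lambda(m)+9\delta|d|^2\le\Lambda(m)+\tfrac12|d|^2\le\tfrac12\big(\Lambda(u)+\Lambda(u')\big).$$
By induction, $\Lambda(U_\ell)\le2t^2$ and $|U_\ell|\le2t\le\delta$. The argument remains valid for any smaller $\delta$.

*Proposition 1(b).* Start from $(z_0,h_0)=(0,r)$ and, writing $w=a+z$, iterate
$$z^+=P(z)-h^2w/\bar w,\qquad h^+=2|w|h$$
for as long as $|z|,h\le\delta$. In this range $w\ne0$.

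We claim that for every orthonormal basis $\mathbf e_1,\mathbf e_2$, some tuple in $\mathcal A_2(r)$ gives $\mathbf T_\ell\mathbf e_1=w_\ell\mathbf e_1+h_\ell\mathbf e_2$. For $\ell=0$, take $aI+r\mathbf e_2\mathbf e_1^*$.

For the induction step, let $\mathbf x=\mathbf T_\ell\mathbf e_1=w\mathbf e_1+h\mathbf e_2$. The vector $\mathbf x'=w\mathbf e_2-h(w/\bar w)\mathbf e_1$ is orthogonal to $\mathbf x$ and has the same length. So the second copy can be chosen with $\mathbf T_\ell'\mathbf x=w\mathbf x+h\mathbf x'$. Then
$$\mathbf T_{\ell+1}\mathbf e_1=(a+z^+)\mathbf e_1+2wh\,\mathbf e_2 .$$
Starting with $(\bar w/|w|)\mathbf e_2$ in place of $\mathbf e_2$ proves the claim.

Now put $H=h|\psi'(z)|$. We have $2|w|=|P'(z)|$ and $\psi'(P(z))P'(z)=\lambda\psi'(z)$. Together with (16), this gives, as $(z,h)\to0$,
$$\log\frac{H^+}H=\log\left|\frac{\psi'(z^+)}{\psi'(P(z))}\right|=-h^2\operatorname{Re}\big(\lambda^2\psi''(0)+o(1)\big)=h^2(1+o(1)).$$
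Since $H=h(1+o(1))$, it follows that $(H^+)^{-2}-H^{-2}\to-2$. Decrease $\delta$ so that this difference is at most $-1$ whenever $|z|\le\delta$ and $0<h\le\delta$.

As $H_0^{-2}=r^{-2}$ and $H^{-2}$ stays positive, the orbit leaves this range at some step $\ell\le r^{-2}$. At that step, $\|\mathbf U_\ell\mathbf e_1\|=(|z_\ell|^2+h_\ell^2)^{1/2}>\delta$. ∎

*Theorem 3.* Let $r=\delta/(4X)$, take $\ell$ from Proposition 1(b), and put $m=\lceil\log_2(1/r)\rceil$. The forward path is the series connection of $m$ independent copies of $\mathbf U_\ell$. The feedback path is one leaf $\mathbf A_0$ with center 0 and radius $\rho_0=(2/\delta)^m$. Then $L=\ell+1$ and $N=m2^{\ell+1}+1$, so $L\lesssim X^2$ and $\log N\lesssim X^2$.

For scalars at level $\delta/4$, Proposition 1(a) bounds the loop gain by $(\delta/2)^m\rho_0\,\delta/4<1$. Hence $t_1>\delta/4$.

For $2\times2$ matrices at level $r$, apply Proposition 1(b) to the copies in turn. They map a unit vector $\mathbf e$ to a vector $\mathbf y$ with $\|\mathbf y\|>\delta^m$. The matrix $\mathbf A_0=-\mathbf e\mathbf y^*/\|\mathbf y\|^2$ has norm at most $2^{-m}\rho_0\le r\rho_0$ and makes the loop singular. Hence $t_2\le r\le t_1/X$. ∎

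**Remark 3 (Real rational version).** Replace $\lambda$ by $(1-s)/(1+s)$, which takes the value $\lambda$ at some $s=j\omega_0$ with $\omega_0\in(0,\infty)$. Weight the feedback leaf by $\kappa s/(s^2+\kappa s+\omega_0^2)$. The unweighted worst-case scalar loop gain at level $\delta/4$ is continuous on $[0,\infty]$ and below 1 at $\omega_0$. So for small $\kappa>0$, the weighted gain is below 1 at all frequencies. The SISO system is then robustly stable at level $\delta/4$. By Remark 2, its $2\times2$ version is destabilized by real rational deviations of level $\delta/(4X)$.
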